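# The Limits of Newfluence: A Sharp Threshold and Fractional Brownian Influence for the LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

Data attribution asks how a prediction would change if one training point were removed. In high dimensions the classical influence function misses this change by a leverage factor $1-H_{ii}$, which Newfluence restores with one Newton step. Its guarantee needs a smooth, strongly convex objective. It therefore excludes the nearly interpolating models for which the correction is largest.

This paper determines when the Newton step works for the LASSO with isotropic Gaussian features and $p>n$. It is consistent if and only if $1-H_{ii}\gg n^{-1/3}$, and its correlation with the true influence follows an explicit curve through the transition. Below the threshold, and in particular for the minimum $\ell_1$-norm interpolator, influence has order $n^{-1/3}$ instead of $n^{-1/2}$. A rescaled test prediction, viewed as a function of finitely many training labels, then converges to fractional Brownian motion with Hurst index $2/3$.

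No influence formula of bounded polynomial degree is consistent in this regime. Nevertheless, for penalties down to $\mathrm{PolyLog}(n)/n$, every leave-one-out fit reduces exactly to a problem in about $n^{2/3}$ variables.

## 1 Introduction

### 1.1 Background and literature review

Tracing a prediction back to the training data is a basic way to audit a model. For a training point $\mathbf z_i$ and a test point $\mathbf z_0$ with loss $\ell_0$, the target is

$$\mathcal I^{\rm True}(\mathbf z_i,\mathbf z_0)=\ell_0(\hat\beta_{/i})-\ell_0(\hat\beta),$$

where $\hat\beta_{/i}$ is fitted without $\mathbf z_i$. Koh and Liang (2017) approximate it by an influence function.

Zou et al. (2025) studied smooth, strongly convex generalized linear models with $p$ proportional to $n$. They showed that $\mathcal I^{\rm True}$ is at most of order $n^{-1/2}$ up to logarithms, that the influence function is too small by the factor $1-H_{ii}$, and that a Newton step, called Newfluence, removes this bias. Rubinstein and Hopkins (2025) study the same rescaling. Zou et al. name non-smooth models as a next step. Since $H_{ii}\to1$ as a model approaches interpolation, two questions arise.

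$\mathcal Q_1$: In a non-smooth model, how large can $1/(1-H_{ii})$ be before the correction stops working?

$\mathcal Q_2$: What does influence look like beyond that point, and can it still be computed cheaply?

The Newton step for the LASSO appears in Obuchi and Kabashima (2016), Wang et al. (2018) and Rahnama Rad and Maleki (2020). Auddy et al. (2024) and Bellec (2026) analyze its use in risk estimation. The closest guarantee is that of Lin et al. (2026). With fixed sparsity and ridge penalties, they show that one deletion changes about $\sqrt n$ signs at most, and that freezing the active set causes a vanishing error. Cui (2026) derives precise influence asymptotics under a ridge penalty. Koriyama et al. (2024) compare fits whose samples differ in order $n$ points. These results do not determine the effect of a single point on a new prediction near interpolation.

We answer both questions with one equation. A perturbation of size $e$ moves predictions by an amount $\sigma$ that satisfies

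$$a\sigma^2+c\sigma^3=e^2/n,\qquad a\approx(1-H_{ii})/H_{ii}.$$

The Newton step accounts for the quadratic term. The cubic term comes from variables that enter or leave the model.

The proof compares the joint law of two LASSO solutions with a product measure, losing only a polynomial factor. It builds on the change of variables through the optimality conditions in Zhou (2014), and on the Kac–Rice approach to empirical risk (Maillard et al., 2020; Asgari et al., 2025). Cubic response and marginal stability were predicted for other random optimization problems by Aldous and Percus (2003) and Franz and Parisi (2016), respectively.

### 1.2 Notations

Put $L=\log n$. Norms are Euclidean or operator norms unless marked otherwise. Constants $c,C>0$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n^Ce^{-cL^2}$. In such statements, $o(\cdot)$ and $O(\cdot)$ denote deterministic, uniform bounds. We write $\mathrm{soft}(x;\theta)=\mathrm{sign}(x)(|x|-\theta)_+$.

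## 2 Theoretical results

### 2.1 Newfluence for the high-dimensional LASSO

Let

$$\hat\beta=\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1 .$$

For $\lambda=0$, this means minimizing $\|\beta\|_1$ subject to $X\beta=y$. In both cases there is a dual vector $\psi$ with

$$\lambda\psi=y-X\hat\beta,\qquad g:=X^\top\psi\in\partial\|\hat\beta\|_1 .$$

When the columns of $X$ are in general position, the minimizer is unique for every $y$ and its active columns are linearly independent (Tibshirani, 2013).

Let $A$ be the support of $\hat\beta$, $G=X_A^\top X_A$ and $H_{ii}=x_{i,A}^\top G^{-1}x_{i,A}$. The true update and the Newton update, which is supported on $A$, are

$$\Delta_i=\hat\beta_{/i}-\hat\beta,\qquad \Delta_i^{\rm New}=-\frac{y_i-x_i^\top\hat\beta}{1-H_{ii}}\,G^{-1}x_{i,A}.$$

Newfluence is $\mathcal I^{\rm New}=\ell_0(\hat\beta+\Delta_i^{\rm New})-\ell_0(\hat\beta)$, with $\ell_0(\beta)=\frac12(y_0-x_0^\top\beta)^2$.

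Fix a set $T$ of $k$ observations, with $k$ independent of $n$. For $u\in\mathbb R^k$, let $\hat\beta[u]$ and $\psi[u]$ be the fit and any dual vector after $y_T$ is replaced by $y_T+u$. Deletion is a special case:

$$\hat\beta_{/T}=\hat\beta[-e_T],\qquad e_T=y_T-X_T\hat\beta_{/T}.$$

For $T=\{i\}$ we write $e_i$, which is the leave-one-out residual.

### 2.2 Main theoretical contributions: Non-smooth case

**Assumption A1.** $n/p\to\gamma_0\in(0,1)$ and $\lambda=\lambda_n\to\lambda_\infty\in[0,\infty)$.

**Assumption B1.** $y_i=x_i^\top\beta^*+\varepsilon_i$ for $0\le i\le n$, where all $x_i\sim\mathcal N(0,I_p/n)$ and $\varepsilon_i\sim\mathcal N(0,s^2)$ are independent, and $s>0$.

**Assumption B2.** The entries of $\beta^*$ are uniformly bounded, and their empirical law converges to that of a variable $B$.

Let $Z\sim\mathcal N(0,1)$ be independent of $B$. Let $(\tau,\theta)$ be the positive solution of the LASSO equations (Bayati and Montanari, 2012; Li and Wei, 2021)

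$$\tau^2=s^2+\frac{\mathbb E[(\mathrm{soft}(B+\tau Z;\theta)-B)^2]}{\gamma_0},\qquad \frac{\mathbb P(|B+\tau Z|>\theta)}{\gamma_0}=1-\frac{\lambda_\infty}{\theta}.\tag{1}$$

Existence and uniqueness also follow from Appendix B and Lemma F.2. With $f$ the density of $B+\tau Z$, set

$$a_n=\frac{\lambda}{\theta-\lambda},\qquad c_*=\sqrt{\frac2\pi}\,\frac{f(\theta)+f(-\theta)}{3\gamma_0}.$$

Define $\sigma_n(e)\ge0$ by

$$a_n\sigma_n(e)^2+c_*\sigma_n(e)^3=e^2/n.\tag{2}$$

Finally, put $\lambda_0=L^6/n$. Let $\delta_n=n^{-10}$ if $\lambda\ge\lambda_0$, and $\delta_n=L^6/\sqrt n$ otherwise. All theorems below assume A1, B1 and B2.

**Theorem 2.1 (Size of influence).** W.o.p., simultaneously for all $\|u\|,\|u'\|\le L^{3/2}$:

1. $\|\hat\beta[u]-\hat\beta[u']\|/\sqrt n=(1+o(1))\,\sigma_n(\|u-u'\|)+O(\delta_n)$.
2. $\theta(\psi_T[u]-\psi_T[u'])=u-u'+o(\|u-u'\|)+O(\delta_n)$.

Moreover, $e_i$ converges in law to $\mathcal N(0,\tau^2)$.

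Given the training data, $x_0^\top\Delta_i$ is centered Gaussian with standard deviation $\|\Delta_i\|/\sqrt n$. Hence $\mathcal I^{\rm True}$ has order $\min\{(n\lambda)^{-1/2},n^{-1/3}\}$ in probability. Likewise, the cosine between two updates is the correlation of the corresponding prediction changes over test points.

**Theorem 2.2 (Threshold for Newfluence).** Suppose $\lambda\ge\lambda_0$. Fix $i$, and let $z\ge0$ solve

$$z^2(1+z)=\frac{c_*^2e_i^2}{na_n^3}.$$

1. $1-H_{ii}=(1+o_P(1))\lambda/\theta$, and $\|\Delta_i^{\rm New}\|/\|\Delta_i\|=(1+o_P(1))\sqrt{1+z}$.
2. $\displaystyle\cos\angle(\Delta_i^{\rm New},\Delta_i)=\frac{2\sqrt{1+z}}{2+3z}+o_P(1)$.
3. $\mathcal I^{\rm New}/\mathcal I^{\rm True}\to1$ in probability if and only if $\lambda n^{1/3}\to\infty$.

**Theorem 2.3 (Below the threshold).** Suppose $\lambda n^{1/3}\to0$, where $\lambda=0$ is allowed.

1. The finite-dimensional distributions of
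$$u\mapsto(c_*n)^{1/3}\,x_0^\top(\hat\beta[u]-\hat\beta)$$
converge to those of the centered Gaussian field $\mathfrak B$ on $\mathbb R^k$ with $\mathfrak B(0)=0$ and $\mathbb E(\mathfrak B(u)-\mathfrak B(u'))^2=\|u-u'\|^{4/3}$.
2. Let $\mathcal F=\sigma(X^\top X,X^\top y,y^\top y,\psi_i)$. For fixed $D\ge1$, let $\mathcal P_D$ be the $\mathbb R^p$-valued polynomials of degree at most $D$ with $\mathcal F$-measurable coefficients. Then
$$\min_{\pi\in\mathcal P_D}\frac{\mathbb E[\|\Delta_i-\pi(x_i)\|^2\mid\mathcal F]}{\mathbb E[\|\Delta_i\|^2\mid\mathcal F]}\ \xrightarrow{P}\ 2^{-1/3}\prod_{j=1}^D\Big(1-\frac2{3j}\Big).$$

**Theorem 2.4 (Exact influence).** Suppose $\lambda\ge\lambda_0$. Put $r_n=n^{-1/3}L^2$ and

$$K=\{j\in A:|\hat\beta_j|\le r_n\}\cup\{j\notin A:|g_j|\ge1-r_n\}.$$

W.o.p., $|K|=O(n^{2/3}L^2)$, and every $\hat\beta_{/i}$ has the same signs and zeros as $\hat\beta$ outside $K$. All $n$ leave-one-out fits are then obtained from $O(n^3)$ arithmetic operations and $n$ convex $\ell_1$-penalized quadratic problems in $|K|$ variables.

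The proofs are in Appendices A–E.

**Remark 2.5.** For $\lambda_0\le\lambda\ll n^{-1/3}$, Newfluence overstates influence by a diverging factor. Its predicted changes are also asymptotically uncorrelated with the true ones, so no rescaling repairs it.

**Remark 2.6.** The class $\mathcal P_1$ contains every update $Mx_i$ in which $M$ is computed from the Gram matrix, the fit and the $i$th residual. This includes every damped Hessian on any set of variables chosen from that information. Its relative mean squared error is at least $2^{-1/3}/3\approx0.26$ in the limit. Higher degrees reduce this only at the rate $D^{-2/3}$.

**Remark 2.7.** Below the threshold, influence is not additive even for two points. Take two points with equal $|e_i|$ in the limit field. The sum of their exact influences misses their joint influence with relative mean squared error $2^{4/3}-2\approx0.52$.

**Remark 2.8.** With a solver whose cost is cubic in the number of variables, Theorem 2.4 gives a total cost of $O(n^3\,\mathrm{PolyLog}(n))$. Up to logarithms, this is the cost of the direct Hessian inversion in Newfluence.

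## 3 Numerical Illustration

The table evaluates the limits in Theorem 2.2. It does not report simulations. The relative mean squared error is $z(4+3z)/(2+3z)$.

| $z$ | Norm ratio | Correlation | Relative MSE |
|---|---|---|---|
| 0.01 | 1.00 | 0.99 | 0.02 |
| 0.1 | 1.05 | 0.91 | 0.19 |
| 1 | 1.41 | 0.57 | 1.40 |
| 10 | 3.32 | 0.21 | 10.6 |

For $\gamma_0=1/2$, $B=0$ and $\lambda_\infty=0$, one finds $c_*\tau\approx0.34$. Take $n=500$ and $p=1000$, with 475 selected variables and $|e_i|=\tau$. The formulas then give $z\approx0.9$ and a correlation near $0.6$.

## 4 Concluding Remarks

For the LASSO, Newfluence is consistent exactly when its correction factor is $o(n^{1/3})$. Leverage therefore tells the user both how to correct the influence function and whether to trust the result. Beyond the threshold, changes in the active set dominate, and a small nonlinear problem has to replace the Newton step.

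The proofs use isotropic Gaussian features, Gaussian noise and a fixed number of perturbed points. Theorems 2.2 and 2.4 also exclude $\lambda<L^6/n$, and Newfluence is undefined at $\lambda=0$. Correlated designs and non-convex interpolators remain open.

## A Derivation of the comparison inequality

The observations in $T$ act on the others through a linear term. Let $W$ be an independent $(k+1)\times p$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries and columns $w_j$. For $t\in\mathbb R^{k+1}$, define

$$\mathcal L_t(\beta)=\|\beta\|_1+\frac{\|y-X\beta\|^2}{2\lambda}-t^\top W\beta,$$

where the quadratic term becomes the constraint $X\beta=y$ if $\lambda=0$.

Consider two copies of this problem, indexed by a superscript $a\in\{1,2\}$, with bounded penalties $\lambda_a$ and with $\|t^a\|\le2L^2$. Let $\eta=n^{-100}$. In copy $a$, add $\eta\xi^a$ to $y$ and $\eta\zeta^a$ to $W^\top t^a$, where the $\xi^a,\zeta^a$ are independent standard Gaussian vectors. Writing $h^a=\beta^a-\beta^*$, the optimality conditions are

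$$Xh^a+\lambda_a\psi^a=\varepsilon+\eta\xi^a,\qquad g^a=X^\top\psi^a+W^\top t^a+\eta\zeta^a,\qquad(\beta_j^a,g_j^a)\in\Gamma.\tag{3}$$

Here $\Gamma$ is the graph of $\partial|\cdot|$. It has three straight pieces and two corners, $(0,\pm1)$.

Let $A_a$ be the support of $\beta^a$, and put

$$d_a=n-|A_a|,\qquad m=n-|A_1\cap A_2|.$$

With $E=(h^1,h^2)$ and $\Psi=(\psi^1,\psi^2)$, define the $2\times2$ matrices

$$Q=E^\top E/n+s^2\mathbf 1\mathbf 1^\top+\eta^2I,\qquad P=\Psi^\top\Psi/n.$$

Call an outcome *regular* if it satisfies Lemma F.1. Then $Q$ and $P$ have spectra in $[n^{-204},C]$. By rounding, assign to each regular outcome a *label* $(\bar Q,\bar P)$, from a deterministic set of size $n^C$, such that

$$(1-1/n)\bar Q\preceq Q\preceq\bar Q,\qquad(1-1/n)\bar P\preceq P\preceq\bar P.$$

Let $N$ be the symmetric positive definite solution of $N\bar QN=\bar P$, and put $\varrho=N_{12}/\sqrt{N_{11}N_{22}}$.

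Each label defines a law $\mathbb Q$ under which the columns $j\le p$ are independent. The matrix $W$ keeps its law. Draw independent $V_j\sim\mathcal N(0,\bar P+\eta^2I)$, and let the two points $(\beta_j^a,g_j^a)\in\Gamma$ solve

$$Nh_j+g_j=U_j:=V_j+(w_j^\top t^1,\,w_j^\top t^2)^\top.\tag{4}$$

The solution exists and is unique, because (4) is the optimality condition of a strongly convex problem in two variables.

**Lemma A.1.** For every label and every Borel set $\mathcal B$ of values of $(W,\beta^1,\beta^2,g^1,g^2)$,

$$\mathbb P(\text{regular, this label, }\mathcal B)\le n^C\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal B}\,(1-\varrho^2)^m\prod_{a=1}^2\mathrm{Poi}(d_a;n\lambda_aN_{aa})\Big].$$

Here $\mathrm{Poi}(d;\mu)=e^{-\mu}\mu^d/d!$ for $d\ge0$, with $0^0=1$, and it is zero for $d<0$.

*Proof.* **Change of variables.** Condition on $W$. For fixed $(X,\varepsilon)$, equations (3) express $(\eta\xi^a,\eta\zeta^a)$ as a piecewise affine function of $(\psi^a,\beta^a_{A_a},g^a_{A_a^c})$. Its absolute Jacobian is

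$$J_a=\left|\det\begin{pmatrix}\lambda_aI&X_{A_a}\\-X_{A_a}^\top&0\end{pmatrix}\right|=\lambda_a^{d_a}\det(X_{A_a}^\top X_{A_a})$$

if $d_a\ge0$, and zero otherwise. Put $\Lambda=\mathrm{diag}(\lambda_1,\lambda_2)$, and let $S$ have columns $g^a-W^\top t^a$. By the area formula, the probability is at most

$$\int\mathbf 1_{\mathcal B}\,\mathbb E_{X,\varepsilon}\Big[\mathbf 1_{\{\|X\|\le C\}}J_1J_2\,\phi_\eta(XE+\Psi\Lambda-\varepsilon\mathbf 1^\top)\,\phi_\eta(S-X^\top\Psi)\Big]\,d\Psi\,d\Gamma.\tag{5}$$

Here $\phi_\eta$ is the $\mathcal N(0,\eta^2I)$ density and $d\Gamma$ is product arc length. The integral runs over configurations with the given label.

**Determinants.** Choose rank-two projections $\Pi_1,\Pi_2$ whose ranges contain the columns of $\Psi$ and of $E$, respectively. The matrix $X_0=(I-\Pi_1)X(I-\Pi_2)$ is independent of the two density factors in (5).

Let $q=|A_a|>4$. The matrix $X_{A_a}$ differs by rank at most four from an isometrically embedded $(n-2)\times(q-2)$ Gaussian matrix $\tilde X$ that depends only on $X_0$. By interlacing, on $\{\|X\|\le C\}$, the determinant $\det(X_{A_a}^\top X_{A_a})$ is at most $C^8$ times the product of the $q-4$ largest eigenvalues of $\tilde X^\top\tilde X$.

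That product is at most the sum of the principal minors of order $q-4$. There are at most $n^2$ such minors. Each is distributed as $n^{4-q}\prod_{l=d_a+3}^{n-2}\chi_l^2$ with independent factors, and $\|\chi_l^2\|_{L^2}\le l+1$. The resulting bound on the determinant has $L^2$ norm at most $n^Cn!/(d_a!\,n^q)$. For $q\le4$ a constant bound gives the same estimate.

By Cauchy–Schwarz and Stirling's formula, the factor $\mathbf 1_{\{\|X\|\le C\}}J_1J_2$ in (5) may therefore be replaced by

$$n^Ce^{-2n}\prod_a\frac{(n\lambda_a)^{d_a}}{d_a!}.\tag{6}$$

**Density.** What remains is the joint Gaussian density of

$$Y_1=XE-\varepsilon\mathbf 1^\top-\eta(\xi^1,\xi^2),\qquad Y_2=X^\top\Psi+\eta(\zeta^1,\zeta^2)$$

at $(-\Psi\Lambda,S)$. The $p$ rows of $Y_2$ are independent with covariance $P+\eta^2I$. In an orthonormal basis, $(I-\Pi_1)Y_1$ has $n-2$ independent rows with covariance $Q$, and it is independent of $Y_2$. The last four coordinates have conditional covariance at least $\eta^2I$. So the covariance determinant is at least $\eta^8\det(Q)^{n-2}\det(P+\eta^2I)^p$.

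For any matrices $M_1,M_2$, the Gaussian exponent is at most

$$\langle M_1,\Psi\Lambda\rangle-\langle M_2,S\rangle+\tfrac12\mathrm{Var}\big(\langle M_1,Y_1\rangle+\langle M_2,Y_2\rangle\big).$$

Put $V=S+EN$, whose rows are the $V_j$ of (4). Choose $M_1=-\Psi P^{-1}N$ and $M_2=V(P+\eta^2I)^{-1}$. The covariance of the two linear forms is $\langle M_2,EM_1^\top\Psi\rangle/n=-\langle M_2,EN\rangle$. The bound becomes

$$-n\,\mathrm{tr}(N\Lambda)+\tfrac n2\mathrm{tr}(P^{-1}NQN)-\tfrac12\mathrm{tr}\big(V(P+\eta^2I)^{-1}V^\top\big).$$

The middle term is at most $n+C$. Let $\phi$ be the $\mathcal N(0,\bar P+\eta^2I)$ density. The joint density is then at most

$$n^C(2\pi)^{-n}\det(\bar Q)^{-n/2}\,e^{n-n\,\mathrm{tr}(N\Lambda)}\prod_j\phi(V_j).\tag{7}$$

**Integration.** Every admissible $\Psi$ satisfies $\mathrm{tr}(\bar P^{-1}\Psi^\top\Psi)\le2n$. Comparison with a Gaussian integral bounds the volume of this set by $(2\pi e)^n\det(\bar P)^{n/2}$. Multiplying by (6) and (7) leaves

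$$n^C\det(N)^n\prod_a\frac{e^{-n\lambda_aN_{aa}}(n\lambda_a)^{d_a}}{d_a!}\ \prod_j\phi(V_j)\,d\Gamma.$$

For column $j$, the Jacobian of the bijection (4) is the principal minor of $N$ indexed by the copies in which $j$ is active. Hence

$$\det(N)^n\,d\Gamma=(1-\varrho^2)^mN_{11}^{d_1}N_{22}^{d_2}\,dV.$$

Substituting this and integrating over $W$ proves the lemma. ∎

## B Proof of Theorem 2.1

### B.1 The two perturbed copies

In this appendix, $\Delta$ denotes copy 1 minus copy 2. Put $\varsigma_0=n^{-20}$ if $\lambda\ge\lambda_0$, and $\varsigma_0=L^4/\sqrt n$ otherwise. Thus $L^2\varsigma_0\le\delta_n$.

**Proposition B.1.** Take $\lambda_1=\max(\lambda,\lambda_0)$ and $\lambda_2=\lambda$. W.o.p.:

(a) $\|\Delta\beta\|/\sqrt n=(1+o(1))\sigma_n(\theta\|\Delta t\|)+O(\varsigma_0)$.

(b) $W\Delta\beta=(\theta-\lambda)\Delta t+o(\|\Delta t\|)+O(\delta_n)$.

(c) $\|h^a\|^2/n+s^2=\tau^2+o(1)$.

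(d) If $\|\Delta t\|=O(L)$, then $\|\Delta\beta\|_\infty+\|\Delta g\|_\infty=o(r_n)$, and only $O(nr_n)$ points $(\beta_j^1,g_j^1)$ lie within $2r_n$ of a corner.

*Proof.* Fix a label, and take all expectations under $\mathbb Q$. Let $v^2=\mathrm{Var}(\Delta U_j)$. By the definition of the label,

$$nv^2=(1+O(1/n))\|\Delta\psi\|^2+\|\Delta t\|^2+2n\eta^2.\tag{8}$$

Let $Z_{1j}$ and $Z_{2j}$ be $U_j^1$ and $\Delta U_j$ scaled to unit variance, and put $R_j=1+|Z_{1j}|+|Z_{2j}|$.

Lemma A.1 and a union bound over labels allow us to discard events of $\mathbb Q$-probability at most $n^Ce^{-cL^2}$. We may also discard outcomes for which one of the weights in that lemma is below $e^{-L^2}$. Thus, w.o.p.,

$$m\varrho^2\le L^2,\qquad|d_a-n\lambda_aN_{aa}|\le C\big(L\sqrt{n\lambda_aN_{aa}}+L^2\big),\qquad\max_jR_j\le L.\tag{9}$$

Below we use finitely many column functions $\varphi_j$, each bounded by $b(R_j+\sqrt n\|w_j\|)^2$ for some scale $b$ determined by the label. Truncation at $L$ and Bernstein's inequality give, w.o.p.,

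$$\Big|\sum_j(\varphi_j-\mathbb E\varphi_j)\Big|\le L\Big(\sum_j\mathbb E\varphi_j^2\Big)^{1/2}+CbL^4.\tag{10}$$

The rest of the proof concerns an arbitrary sequence of regular outcomes satisfying (9) and (10). This makes all $o(1)$ terms uniform. We pass to subsequences as needed and often omit $j$.

**Step 1: $N\to\nu I$, where $\nu=1/\theta$.** We first show that $m\ge L^5$. Suppose not. Then $|A_a|\ge n/2$, so $\|g^a\|^2\ge n/2$, and (3) gives $P_{aa}\ge c$. Thus the diagonal entries of $\bar P$ and $\bar Q$ all lie in $[c,C]$.

By the Cayley–Hamilton theorem, $N$ is a positive multiple of

$$\frac{\bar P}{\sqrt{\det\bar P}}+\frac{\mathrm{adj}(\bar Q)}{\sqrt{\det\bar Q}}.$$

Hence $N_{11}\asymp N_{22}$. Also $\|N\|\ge c$, since $N\bar QN=\bar P$. It follows that $n\lambda_1N_{11}\ge cL^6$. This contradicts (9), because $d_1\le m<L^5$.

Consequently $\varrho\to0$. If $N_{aa}$ is the larger diagonal entry, then $N\bar QN=\bar P$ gives $\bar P_{aa}^{1/2}\ge(s-o(1))N_{aa}$. So $N$ is bounded, $N_{12}\to0$, and

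$$\bar P_{aa}=N_{aa}^2\bar Q_{aa}+o(1),\qquad a=1,2.$$

If $N_{aa}\to0$, then $\|g^a\|^2=o(n)$ and $|A_a|=o(n)$. This is impossible, since (9) would give $d_a=o(n)$.

Now apply (10) to $(h_j^a)^2$ and $\mathbf 1\{\beta_j^a\ne0\}$. Together with (9), this shows that every limit point of $(\bar Q_{aa}^{1/2},1/N_{aa})$ solves (1). Lemma F.2 identifies the limit, which proves the claim and (c).

**Step 2: The copies are close.** From (3),

$$\mathcal E:=\langle\Delta h,\Delta g\rangle=-\lambda_1\|\Delta\psi\|^2-(\lambda_1-\lambda_2)\langle\psi^2,\Delta\psi\rangle+\Delta t^\top W\Delta h+O(n^{-90}).\tag{11}$$

Each $\Delta h_j\Delta g_j$ is nonnegative, since $\Gamma$ is monotone. Thus (11) gives $\mathcal E=o(n)$.

Suppose $v$ had a positive limit. The limiting $U^1+U^2$ and $U^1-U^2$ would be independent, because $U^1$ and $U^2$ have the same limiting variance. With positive probability, $\beta^1>1$ and $\beta^2<-1$. Then (10) would give $\mathcal E\ge cn$, a contradiction. So $v\to0$.

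Put $\omega=N_{11}-N_{22}$, $\nu_\pm=N_{11}\pm N_{12}$ and $\varsigma=v+|\omega|$. Then $\varsigma\to0$. Equation (4) reads

$$\nu_+h^1+g^1=U^1+N_{12}\Delta h,\qquad\nu_-\Delta h+\Delta g=vZ_2-\omega h^2.\tag{12}$$

Since $|h^a|\le CR$ and $\Delta h\,\Delta g\ge0$,

$$|\Delta h|+|\Delta g|\le C\varsigma R.\tag{13}$$

Say that a column *switches* if its two points are not in the same open piece of $\Gamma$. By (12) and (13), switching forces $\nu_+\beta_j^*+U^1$ to lie within $C\varsigma R$ of $\pm1$. Condition on the component of $Z_2$ independent of $Z_1$, and integrate over $Z_1$. For each fixed $l$, this gives

$$\mathbb E[R^l\mathbf 1_{\rm switch}]\le C_l\varsigma.\tag{14}$$

Only switching columns contribute to $\mathcal E$. Hence (10) yields

$$\mathcal E=\sum_j\mathbb E[\Delta h_j\Delta g_j]+o(n\varsigma^3)+O(L^4\varsigma^2)=O(n\varsigma^3+L^4\varsigma^2).\tag{15}$$

**Step 3: The response along $W$.** Gaussian integration by parts gives

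$$\mathbb E[w_j\Delta h_j]=\frac1n\sum_at^a\,\mathbb E\frac{\partial\Delta h_j}{\partial U_j^a}.$$

The Jacobian $\partial h_j/\partial U_j$ equals $N^{-1}$ when $j$ is active in both copies, and zero when it is active in neither. Otherwise it is bounded, and this case has probability $O(\varsigma)$ by (14). In the first case, the combination of $t^1$ and $t^2$ that appears is

$$\frac{(N_{22}+N_{12})t^1-(N_{11}+N_{12})t^2}{\det N}=(\theta+o(1))\Delta t+O(L^2\varsigma).$$

The expected number of such columns is $n(1-\lambda_\infty/\theta+o(1))$. Applying (10) to the coordinates of $w_j\Delta h_j$, we obtain

$$W\Delta h=(\theta-\lambda_\infty+o(1))\Delta t+O(L^2\varsigma).\tag{16}$$

Substituting (8) and (16) in (11) gives

$$\mathcal E+(1+o(1))n\lambda_1v^2=(\theta+o(1))\|\Delta t\|^2+O\big(L^2\varsigma\|\Delta t\|+(\lambda_1-\lambda_2)n\varsigma+n^{-90}\big).\tag{17}$$

Suppose $\varsigma\le\varsigma_0$. Then (10) and (13) give $\|\Delta\beta\|/\sqrt n=O(\varsigma_0)$. Also, (15) and (17) give $\|\Delta t\|^2/n=O(\lambda\varsigma_0^2+\varsigma_0^3)$, so $\sigma_n(\theta\|\Delta t\|)=O(\varsigma_0)$. With (16), this proves (a) and (b). In Steps 4 and 5 we assume $\varsigma>\varsigma_0$.

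**Step 4: $\omega=o(v)$ and $\mathbb E[Z_1Z_2]\to0$.** Take limits $v\,\mathbb E[Z_1Z_2]/\varsigma\to\alpha$ and $\omega/\varsigma\to\alpha'$. Let

$$h=\mathrm{soft}(B+\tau Z;\theta)-B,\qquad g=\nu(\tau Z-h)$$

be the limiting scalar variables. Write $\mathbb E_A$ for expectation restricted to the event $|B+\tau Z|>\theta$. Define

$$\Xi=\alpha Z-\alpha'h=c_1h+c_2g,\qquad c_1=\frac\alpha\tau-\alpha',\quad c_2=\frac{\alpha}{\nu\tau}.$$

On a column that does not switch, (12) determines $\Delta h$ if the column is active, and $\Delta h=0$ otherwise. Thus (10) and (14) give the first two limits in

$$\frac{\langle h^1,\Delta h\rangle}{n\varsigma}\to\frac{\mathbb E_A[h\Xi]}{\gamma_0\nu},\qquad\frac{\langle g^1,\Delta h\rangle}{n\varsigma}\to\frac{\mathbb E_A[g\Xi]}{\gamma_0\nu},\qquad\frac{\langle\psi^1,\Delta\psi\rangle}{n\varsigma}\to\nu\tau\alpha.$$

The third holds because $\mathrm{Cov}(U^1,\Delta U)=\langle\psi^1,\Delta\psi\rangle/n+o(\varsigma)$, using $\|\Delta t\|\le\sqrt n\,v$.

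Two identities link these limits. From (3) and (16),

$$\langle g^1,\Delta h\rangle=-\lambda_1\langle\psi^1,\Delta\psi\rangle+o(n\varsigma).$$

Next, multiply $\bar P=N\bar QN$ by $(1,0)$ on the left and by $(1,-1)^\top$ on the right. Use $N(1,-1)^\top=\nu_-(1,-1)^\top+\omega(0,1)^\top$ and $\|\bar Q(1,-1)^\top\|=O(\varsigma)$ to get

$$\langle\psi^1,\Delta\psi\rangle=\nu^2\langle h^1,\Delta h\rangle+n\nu\tau^2\omega+o(n\varsigma).$$

With $\kappa=\mathbb E_A[hg]$, the two identities become

$$\kappa c_1+\big(\mathbb E_A|g|^2+\gamma_0\lambda_\infty\nu^3\tau^2\big)c_2=0,\qquad\big(\gamma_0\tau^2-\mathbb E_A|h|^2\big)c_1-\kappa c_2=0.$$

Both bracketed coefficients are positive, the second by (1). The determinant of this system is therefore strictly negative. So $c_1=c_2=0$, and $\alpha=\alpha'=0$.

**Step 5: The cubic term.** Now $v/\varsigma\to1$. Put $q^a=\nu_+\beta^a+g^a$, so that the corners correspond to $q^a=\pm1$. By (12),

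$$q^1=\nu_+\beta_j^*+U^1+o(v)R,\qquad q^1-q^2=vZ_2+o(v)R.$$

If exactly one corner $\pm1$ lies between $q^1$ and $q^2$, then

$$\Delta h\,\Delta g=|q^1\mp1|\,|q^2\mp1|/\nu_+.$$

Condition on $Z_2$ and substitute $\nu_+\beta_j^*+U^1=\pm1+vx$. By Step 4, the conditional density of the left side is bounded, and its average over $j$ at this point tends to $f(\pm\theta)/\nu$. In the limit, switching occurs for $x$ between $0$ and $Z_2$. The integral of $|x||Z_2-x|$ over that interval is $|Z_2|^3/6$.

The rescaled integrand is dominated by $C(1+|Z_2|)^2\mathbf 1\{|x|\le C(1+|Z_2|)\}$. Since $\mathbb E|Z_2|^3=2\sqrt{2/\pi}$, (15) gives

$$\mathcal E=(1+o(1))\,nc_*\theta^2v^3+O(L^4v^2).$$

The errors in (17) are now negligible. Indeed, $n\lambda_1\ge L^6$, and $L^6v=o(nv^3)$ whenever $\lambda_1\ne\lambda_2$. Therefore

$$\frac{\lambda_1}{\theta}(\theta v)^2+c_*(\theta v)^3=(1+o(1))\frac{\theta^2\|\Delta t\|^2}{n}.\tag{18}$$

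Applying (10) to $(\Delta h_j)^2$ also gives

$$\|\Delta\beta\|^2/n=(1-\lambda_\infty/\theta+o(1))(\theta v)^2.$$

If $\lambda_\infty>0$, the cubic terms in (2) and (18) are negligible, and (a) follows. If $\lambda_\infty=0$, the two equations agree asymptotically. Here $\lambda_1$ may be replaced by $\lambda$, since $\lambda_1=o(v)$ when they differ. This proves (a).

Equation (18) also gives $L^2\varsigma=o(\|\Delta t\|)$, so (16) implies (b).

Finally, if $\|\Delta t\|=O(L)$, then $\varsigma=O((L^2/n)^{1/3})$ whether or not $\varsigma>\varsigma_0$. The first claim in (d) follows from (9) and (13). A column within $2r_n$ of a corner has $\nu_+\beta_j^*+U^1$ within $Cr_n$ of $\pm1$. This has probability $O(r_n)$, and (10) gives the count. ∎

### B.2 Removing the perturbation

Take a grid of mesh $n^{-60}$ in $\{t:\|t\|\le L^2,\ t_{k+1}=0\}$. For a grid point $t$, let $\mathcal S(t)$ be the set of $n^{-50}$-optimal points of $\mathcal L_t$. Let $\beta^\circ(t)$ be a perturbed solution with parameters $(\lambda_1,t)$.

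Every exact minimizer at a parameter within one mesh of $t$ belongs to $\mathcal S(t)$. A perturbed solution with parameters $(\lambda,t)$ belongs to $\mathcal S(t)$ after subtracting $\eta X^+\xi$, where $X^+$ is the pseudoinverse. Both facts follow from the norm bounds of Lemma F.1.

Let $t'$ be $t$ with coordinate $l\le k+1$ increased by $n^{-20}$, and let $W_l$ be row $l$ of $W$. For $\tilde\beta\in\mathcal S(t)$ and $\beta'\in\mathcal S(t')$, adding the two near-optimality inequalities gives

$$W_l(\tilde\beta-\beta')\le2n^{-30}.$$

Take $\beta'$ from a perturbed solution at $(\lambda,t')$, and compare it with $\beta^\circ(t)$ by Proposition B.1(b). Repeat with the coordinate decreased. W.o.p.,

$$\sup_{\tilde\beta\in\mathcal S(t)}\|W(\tilde\beta-\beta^\circ(t))\|\le C\delta_n.\tag{19}$$

The row $W_{k+1}$ is independent of $\mathcal S(t)$ and $\beta^\circ(t)$. For a point $\tilde\beta\in\mathcal S(t)$ farthest from $\beta^\circ(t)$, the inequality

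$$|W_{k+1}(\tilde\beta-\beta^\circ(t))|\ge\|\tilde\beta-\beta^\circ(t)\|/(2\sqrt n)$$

therefore has conditional probability at least $1/2$. So (19) implies that, w.o.p.,

$$\sup_{\tilde\beta\in\mathcal S(t)}\|\tilde\beta-\beta^\circ(t)\|/\sqrt n\le C\delta_n.\tag{20}$$

Take a union bound over pairs of grid points. The function $\sigma_n$ is subadditive, since $\sigma_n(e)/e$ decreases. By (19) and (20), statements (a)–(c) hold simultaneously for all exact minimizers $\beta(t)$ of $\mathcal L_t$ on this ball, with additive error $O(\delta_n)$ in (a). If $\lambda\ge\lambda_0$, (d) also transfers, since $\psi=(y-X\beta)/\lambda$ and $\delta_n=n^{-10}$.

### B.3 Proof of Parts 1 and 2

Apply Section B.2 to the observations outside $T$, with $X_T$ as the first $k$ rows of $W$. Using $n-k$ observations only rescales the parameters by $1+O(1/n)$. The fit $\hat\beta[u]$ minimizes $\mathcal L_t$ for $t=\psi_T[u]$, and

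$$\lambda t+X_T(\beta(t)-\beta(0))=e_T+u.\tag{21}$$

Given the other observations, $e_T$ is centered Gaussian with covariance $(\tau^2+o(1))I$, by (c). This proves the claim about $e_i$, and gives $\|e_T\|=O(L)$ w.o.p.

We check that $\|t\|\le L^2$. Otherwise, let $\tilde t=L^2t/\|t\|$. The map $t\mapsto X_T\beta(t)$ is monotone, so (21) and (b) give

$$\langle\tilde t,e_T+u\rangle\ge\langle\tilde t,\lambda\tilde t+X_T(\beta(\tilde t)-\beta(0))\rangle=(\theta+o(1))L^4.$$

The left side is $O(L^{7/2})$, a contradiction.

Subtracting (21) for $u$ and $u'$, and applying (b), proves Part 2. Part 1 follows from Part 2 and (a), since $\sigma_n(\delta_n)=O(\delta_n)$. ∎

## C Proof of Theorem 2.2

### C.1 Proof of Part 1

Take $T=\{i\}$ and $b_0=n^{-4}$. By Lemma F.3, with probability tending to one, $\hat\beta[u]$ is affine on $[0,b_0]$. Its slope is $G^{-1}x_{i,A}$, and the slope of $\lambda\psi_i[u]$ is $1-H_{ii}$.

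Apply Theorem 2.1 to $u=b_0$ and $u'=0$. At this scale the cubic term in (2) and the error $\delta_n$ are negligible. Thus

$$1-H_{ii}=(1+o_P(1))\lambda/\theta,\qquad\|G^{-1}x_{i,A}\|=(1+o_P(1))a_n^{-1/2}.$$

Next take $u=-e_i$, for which $\psi_i[u]=0$. This gives $\theta\psi_i=(1+o_P(1))e_i$, and hence

$$\Delta_i^{\rm New}=-(1+o_P(1))\,e_i\,G^{-1}x_{i,A}.\tag{22}$$

Define $\chi_n=c_*/\sqrt{na_n^3}$ and $\rho_n=\sqrt{na_n}\,\sigma_n$. Equation (2) becomes

$$\rho_n(e)^2+\chi_n\rho_n(e)^3=e^2.\tag{23}$$

It follows that $z=\chi_n\rho_n(e_i)$. Up to a factor $1+o_P(1)$, the norm ratio is $|e_i|/\rho_n(e_i)=\sqrt{1+z}$.

### C.2 Proof of Part 2

Let $F(x)$ be $\sqrt{a_n}$ times the fit when the $i$th label is $x_i^\top\beta^*+x$. Put $x^\circ=x_i^\top(\hat\beta_{/i}-\beta^*)$. The pair $(F,x^\circ)$ is independent of $\varepsilon_i$, and

$$e_i=\varepsilon_i-x^\circ,\qquad\sqrt{a_n}\,\Delta_i=F(x^\circ)-F(\varepsilon_i).$$

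By Theorem 2.1, w.o.p. and uniformly on $[-2L,2L]$,

$$\|F(x)-F(x')\|=(1+o(1))\rho_n(x-x')+O(n^{-9}).\tag{24}$$

Set $D(x)=(F(x+b_0)-F(x))/b_0$. Then $\|D(x)\|=1+o(1)$. By (22), $\sqrt{a_n}\,\Delta_i^{\rm New}=-(1+o_P(1))e_iD(\varepsilon_i)$.

Fix a small $\epsilon>0$, and divide the line into blocks of length $b=\epsilon/(1+\chi_n)$. Note that $b\gg b_0$. On a block $J=[x,x+b]$ that meets $[-L,L]$, the average of $D$ is

$$D_J=\frac{F(x+b)-F(x)}b+o(1).$$

Consequently,

$$\frac1b\int_J\|D-D_J\|^2=1-\frac{\rho_n(b)^2}{b^2}+o(1)\le\epsilon+o(1).$$

Since $\varepsilon_i$ is Gaussian and independent of $F$, replacing $D(\varepsilon_i)$ by its block average causes a conditional mean squared error of at most $C\epsilon+o(1)$ on $\{|\varepsilon_i|\le L\}$. By passing to subsequences, it suffices to treat two cases.

**Bounded $\chi_n$.** Let $J$ be the block containing $\varepsilon_i$. Polarization in (24) gives

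$$\langle D_J,F(\varepsilon_i)-F(x^\circ)\rangle=\tfrac12(\rho_n^2)'(e_i)+O(\epsilon)+o_P(1).$$

Differentiating (23) gives $\frac12(\rho_n^2)'(e_i)=2e_i/(2+3z)$. Multiply by $e_i$, divide by $|e_i|\rho_n(e_i)$, and let $\epsilon\downarrow0$. This is the stated cosine.

**Divergent $\chi_n$.** Here $z\to\infty$ in probability, so we must show that the cosine tends to zero. Let $\rho$ solve (23) with coefficient $1$ in place of $\chi_n$. For a fixed number $M$ of consecutive blocks, (24) shows that the entries of the Gram matrix of the $D_J$ converge to

$$\frac{\rho((l+1)\epsilon)^2-2\rho(l\epsilon)^2+\rho((l-1)\epsilon)^2}{2\epsilon^2},$$

where $l$ is the difference of the block indices. These numbers tend to zero as $|l|\to\infty$, because $(\rho^2)''$ does. The limiting Gram matrix therefore has operator norm $o(M)$ as $M\to\infty$.

When $|x-x^\circ|$ is bounded away from zero, the direction of $F(x)-F(x^\circ)$ changes by $o(1)$ across these $M$ blocks, again by (24). Its average squared inner product with the $D_J$ thus vanishes as $n\to\infty$ and then $M\to\infty$. Average over $\varepsilon_i$ and let $\epsilon\downarrow0$.

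### C.3 Proof of Part 3

Both $x_0^\top\Delta_i$ and $x_0^\top\Delta_i^{\rm New}$ are $o_P(1)$, while $y_0-x_0^\top\hat\beta$ has a nondegenerate Gaussian limit. Therefore

$$\frac{\mathcal I^{\rm New}}{\mathcal I^{\rm True}}=(1+o_P(1))\frac{x_0^\top\Delta_i^{\rm New}}{x_0^\top\Delta_i}.$$

Since $x_0$ is an independent isotropic Gaussian vector, this ratio tends to one exactly when $\|\Delta_i^{\rm New}-\Delta_i\|/\|\Delta_i\|\to0$ in probability. By Parts 1 and 2, that is equivalent to $z\to0$ in probability, and hence to $n\lambda^3\to\infty$. ∎

## D Proof of Theorem 2.3

### D.1 Proof of Part 1

Given the training data, the field is centered Gaussian. Since $\lambda n^{1/3}\to0$, equation (2) gives $(c_*n)^{1/3}\sigma_n(e)\to|e|^{2/3}$. Also $n^{1/3}\delta_n\to0$. By Theorem 2.1, the conditional variances of the increments converge to those of $\mathfrak B$, and these determine the covariances.

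### D.2 Proof of Part 2

For a unit vector $w\in\mathbb R^n$, let $\Delta(w)$ be the change in the fit when $(X,y)$ is projected onto $w^\perp$. The law of $(X,y)$ is invariant under rotations of $\mathbb R^n$. We may therefore replace $(x_i,\psi_i,\Delta_i)$ by $(X^\top w,\psi^\top w,\Delta(w))$, with $w$ uniform and independent of the data.

Condition on the data and on $b=\psi^\top w$. The resulting law of $(X^\top w,\Delta(w))$ depends only on the variables that define $\mathcal F$. We have

$$w=\frac{b\,\psi}{\|\psi\|^2}+\Big(1-\frac{b^2}{\|\psi\|^2}\Big)^{1/2}\xi,$$

with $\xi$ uniform on the unit sphere of $\psi^\perp$. Since $X^\top$ is injective, polynomials of degree at most $D$ in $X^\top w$ are exactly those of degree at most $D$ in $\xi$.

Fix $q\in[0,1)$. Draw $\xi'$ uniformly subject to $\langle\xi,\xi'\rangle=q$, and form $w'$ with the same $b$. Let $\Pi$ be the projection onto the plane spanned by $w$ and $w'$.

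By rotation invariance, Theorem 2.1 holds for label changes in an independent uniformly random plane. We claim that it also holds for $\Pi$, with probability tending to one. Given the data, both laws of the plane are invariant under rotations that fix $\psi$. Each is therefore determined by the law of $n\|\Pi\psi\|^2/\|\psi\|^2$.

For a uniform plane, this variable converges in total variation to $\chi_2^2$. For our plane, $\|\Pi\psi\|^2=2b^2/(1+\langle w,w'\rangle)$, and the limit in total variation is $2\chi_1^2/(1+q)$. The two limits are mutually absolutely continuous, which proves the claim.

Deleting the direction $w$ is a label change along $w$ after which $w^\top\psi$ vanishes. By Theorem 2.1(2), that change is $-(\theta b+o_P(1))w$. The same holds for $w'$. Define

$$\Phi(\xi)=\frac{\Delta(w)}{\sqrt n\,\sigma_n(\theta b)}.$$

Theorem 2.1(1) gives $\|\Phi(\xi)\|\to1$ and $\|\Phi(\xi)-\Phi(\xi')\|^2\to(2-2q)^{2/3}$ in probability.

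These limits pass to conditional expectations. Indeed, $|b|$ is bounded away from zero in probability, and $\|\Delta(w)\|/\sqrt n\le2\sigma_n(\theta b)+C\delta_n$ w.o.p. On the exceptional event we use $\|\Delta(w)\|\le2\|X^+y\|_1=O_P(n)$, which holds for every $w$. Thus

$$\mathbb E[\langle\Phi(\xi),\Phi(\xi')\rangle\mid X,y,b]\ \xrightarrow{P}\ 1-2^{-1/3}(1-q)^{2/3}.\tag{25}$$

Let $m_j$ be the squared $L^2$ norm of the degree-$j$ spherical harmonic component of $\Phi$. Then $\sum_jm_j\to1$ in probability. By the Funk–Hecke formula, the left side of (25) equals

$$\sum_jm_j\,\mathbb E\big(q+\mathrm i\sqrt{1-q^2}\,\Omega\big)^j,$$

where $\Omega$ is one coordinate of a uniform unit vector in $\mathbb R^{n-2}$. These expectations converge to $q^j$ uniformly in $j$. As (25) holds for every $q\in[0,1)$, each $m_j$ converges in probability to the corresponding Taylor coefficient of its right side.

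The best polynomial of degree at most $D$ leaves the error $\sum_{j>D}m_j$. Its limit is

$$2^{-1/3}\sum_{j=0}^D(-1)^j\binom{2/3}{j}=2^{-1/3}\prod_{j=1}^D\Big(1-\frac2{3j}\Big).\qquad∎$$

## E Proof of Theorem 2.4

For $T=\{i\}$, the full and deleted fits correspond to $t=\psi_i$ and $t=0$. By Theorem 2.1, $|\psi_i|=O(L)$ w.o.p. Proposition B.1(d), Section B.2 and a union bound over $i$ give the size of $K$ and the claim about signs.

In the leave-one-out objective, set the coordinates outside $A\cup K$ to zero. For $j\in A\setminus K$, replace $|\beta_j|$ by $\mathrm{sign}(\hat\beta_j)\beta_j$. On this subspace the new convex objective agrees with the old one near $\hat\beta_{/i}$. It therefore has the same unique minimizer.

The new objective is quadratic in the coordinates $A\setminus K$. Their columns remain independent after row $i$ is deleted, because they are active in $\hat\beta_{/i}$. Eliminating them leaves an $\ell_1$-penalized quadratic problem on $K$.

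The inverse Gram matrix on $A\setminus K$ and its Schur complement are computed once, in $O(n^3)$ operations. Deleting row $i$ changes each by rank one. Forming the reduced problem and recovering the eliminated coordinates then takes $O(n^2)$ operations for each $i$. ∎

## F Auxiliary Lemmata

**Lemma F.1.** W.o.p., the solutions of (3) exist and

$$\|X\|,\|X^+\|,\|W\|\le C,\qquad\|\beta^a\|,\|\psi^a\|,\|\xi^a\|,\|\zeta^a\|\le C\sqrt n,\qquad P\succeq n^{-204}I.$$

The upper bounds also hold for the unperturbed problems, uniformly over $\|t\|\le2L^2$.

*Proof.* The bounds on $X,X^+,W,\xi^a,\zeta^a$ are standard Gaussian estimates. So are $\|y\|\le C\sqrt n$ and $\|W^\top t+\eta\zeta^a\|_\infty\le1/2$. The last bound makes the objective coercive.

Comparison with the interpolator $X^+(y+\eta\xi^a)$ gives $\|\beta^a\|_1\le Cn$. Equation (3) and $\|g^a\|_\infty\le1$ give $\|\psi^a\|\le C\sqrt n$, and then $\|X\beta^a\|\le C\sqrt n$.

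By Gordon (1988), a set of unit vectors with Gaussian width at most $\sqrt n/4$ satisfies $\inf\|X\beta\|\ge1/2$ with probability at least $1-e^{-cn}$. This applies to the unit vectors with $\|\beta\|_1\le\epsilon\sqrt n$, for a small constant $\epsilon$. Hence

$$\|\beta\|\le C\big(\|X\beta\|+\|\beta\|_1/\sqrt n\big)\quad\text{for all }\beta,$$

which bounds $\|\beta^a\|$.

For the lower bound on $P$, condition on the data, on $W$ and on copy 1. Suppose $\psi^2$ is within $\eta/n$ of the span of $\psi^1$, and fix the sign pattern of $\beta^2$. If $|A_2|\ge n/2$, the second equation of (3) places $\zeta^2_{A_2}$ within $C/n$ of a fixed affine line. Otherwise, the first equation does the same for the projection of $\xi^2$ orthogonal to the columns of $X_{A_2}$.

In either case the probability is at most $(C/n)^{n/2-1}$. Sum over the $3^p$ sign patterns, and repeat with the copies exchanged. W.o.p., $\|c_1\psi^1+c_2\psi^2\|\ge\max(|c_1|,|c_2|)\,\eta/n$ for all $c_1,c_2$. ∎

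**Lemma F.2.** System (1) has at most one positive solution.

*Proof.* For two solutions, define $(\nu,h,g)$ and $(\nu',h',g')$ as in Step 4 of Appendix B, using the same $(B,Z)$. Equation (1) and Gaussian integration by parts give

$$\mathbb E|h|^2=\gamma_0(\tau^2-s^2),\qquad\mathbb E[hZ]=\gamma_0\tau(1-\lambda_\infty\nu).$$

Since $\Gamma$ is monotone,

$$0\le\mathbb E[(h-h')(g-g')]=-(\nu+\nu')\big(\gamma_0\tau\tau'-\mathbb E[hh']-\gamma_0s^2\big)-\gamma_0\lambda_\infty(\nu\tau-\nu'\tau')^2.$$

Cauchy–Schwarz, applied to $(h,\sqrt{\gamma_0}\,s)$ and $(h',\sqrt{\gamma_0}\,s)$, shows that the large bracket is nonnegative. So it vanishes, and the two pairs are proportional. As $s>0$, this forces $h=h'$ almost surely. Hence $(\tau,\theta)=(\tau',\theta')$. ∎

**Lemma F.3.** If $\lambda\ge\lambda_0$, then with probability tending to one, changing $y_i$ by at most $n^{-4}$ changes no sign or zero of $\hat\beta$.

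*Proof.* Let $X_j$ be column $j$ of $X$. Let $\psi^{(j)}$ be the dual vector of the fit with $\beta_j$ fixed at zero, and put $\tilde g_j=X_j^\top\psi^{(j)}$.

Given $y$ and the other columns, $\tilde g_j$ is Gaussian. Its standard deviation is comparable to $\|\psi^{(j)}\|/\sqrt n$, and w.o.p. its mean is at most a constant multiple of that quantity. Its density near $\pm1$ is therefore bounded by a constant. With probability $1-O(1/n)$, every $|\tilde g_j|$ differs from $1$ by at least $n^{-2}$.

The LASSO residual is the projection of the response onto a convex set, so it is $1$-Lipschitz in the response. This gives

$$|g_j-\tilde g_j|\le\|X_j\|^2|\hat\beta_j|/\lambda.$$

Consequently $|\hat\beta_j|\ge n^{-3}$ on $A$, and $|g_j|\le1-n^{-2}$ off $A$.

A label change of size at most $n^{-4}$ moves $g$ by $O(n^{-4}/\lambda)=O(n^{-3})$. By Theorem 2.1, it moves $\hat\beta$ by $O(n^{-7/2})$. Both margins are preserved. ∎
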